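# On the Guaranteed Effects of Redundant Sensors in Steady-State Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Duan, Duan and Shi proved that redundant sensors strictly reduce the steady-state Kalman error covariance exactly when two symplectic matrices share no stable eigenpair. Their criterion does not give the size of the reduction. This paper determines how much reduction the eigenvalues alone guarantee. The process is linear, time-invariant and controllable from its noise, the original network is detectable, and the noises are independent and white, with nonsingular sensor noise. For the prior covariances $\bar P$ and $P$ before and after the addition, we prove
$$\bar P-P\ \ge\ \sigma(F)\,\bar P\,\sigma(F)^T .$$
Here $F$ is the closed-loop matrix of the original filter and $\sigma$ is an explicit scalar rational function. If the system matrix is invertible, $\sigma$ depends only on the poles of the two filters, which are the stable symplectic eigenvalues. Otherwise one more scalar is needed. It follows that $P\le(1-\theta_1)\bar P$ for an explicit $\theta_1$, which is positive exactly when the filters share no pole and is best possible for every pole configuration that can occur. We also obtain sharp bounds for the mean square error and the determinant of the reduction. When the added output matrix or the process noise has rank one, we bound every relative eigenvalue sharply. A two-sided Gramian estimate covers shared poles and extends the earlier criterion to singular system matrices.

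**Keywords:** Redundant sensors, Kalman filter, Riccati equation, Symplectic matrix, Spectral factorization.

## 1 Introduction

Sensor networks often carry more sensors than state estimation requires, usually as protection against faults. When all measurements feed a Kalman filter, the extra sensors cannot increase the error covariance. They may still leave some combinations of the state no better estimated than before, or improve them by a negligible amount. To judge their worth, one needs a bound on the improvement that holds in every direction of the state space.

### 1.1 Related Works

Monotonicity of Riccati solutions in their coefficients is classical [2,3]. Strict decrease of the quadratic cost under added control inputs, the dual question, was studied in [4]. The closest result is Theorem 2 of Ren, Duan, Duan and Shi [1]. For an invertible system matrix and an observable original network, it states that $\bar P>P$ if and only if the two symplectic matrices have no common stable eigenvalue with a common eigenvector. Theorem 1 of [1] shows that any nonzero added sensor lowers the trace. Both statements are qualitative.

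A second line of work concerns choosing sensors. It includes performance limits [5], hardness results [6] and geometric design [7], and [8] is a recent survey. Its emphasis is on optimizing scalar measures of the covariance.

The ideas nearest to ours come from stochastic realization. Among minimal realizations of a given spectral density, the maximum-phase one has the largest state covariance, by an ordering due to Faurre (see [9]). The canonical correlations between past and future [10] of a scalar ARMA process are determined by its poles and zeros [11]. These facts already identify the worst case when there is no original sensor and one scalar sensor is added, and they motivate our extremal example. For a general network, however, the poles determine only a ratio of determinants of spectral densities, so the ordering does not apply. We know of no earlier sharp bound in that case. We also use the backward-shift model of a contraction with given spectrum, as in Sz.-Nagy [12] and Pták and Young [13].

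### 1.2 Contributions

The results hold under Assumptions 1–3 below, which require neither an invertible system matrix nor observability.

1) **Two-Sided Effect Analysis:** **Theorem 1** places $\bar P-P$ between two multiples of a Gramian built from the original filter. It identifies all unimproved directions and contains Theorem 2 of [1].

2) **Guaranteed Overall Improvement:** **Theorem 2**, the main result, is the matrix inequality of the abstract, for any number of sensors. **Theorem 3** turns it into bounds that involve no eigenvectors or condition numbers.

3) **Worst-Case Design:** **Theorem 4** characterizes the pole configurations that can occur. For each of them, it shows that the bounds on the uniform margin, the mean square error (MSE) and the determinant are best possible, as are all the eigenvalue bounds in the rank-one case. They remain best possible under the stronger assumptions of [1].

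**Notation:** $\mathbb D$ is the open unit disc, $\mathbb T$ is the unit circle, and $e_i$ is the $i$th unit vector. The conjugate transpose is denoted by $^*$. The variable $z$ represents a delay, so a real rational matrix function is called *stable* if it has no pole in $\mathbb D\cup\mathbb T$. For real rational functions, $X^*(z)=X(1/z)^T$, which is the conjugate transpose on $\mathbb T$. We write $\int$ for the average over $\mathbb T$ and $\langle X,Y\rangle=\int XY^*$. For a polynomial $f$ of degree at most the state dimension $n$, let $f^\sharp(z)=z^nf(1/z)$.

## 2 Problem Formulation and Preliminaries

### 2.1 Modeling Formulation

The process, the original network and the redundant sensors are
$$x_{k+1}=Ax_k+w_k,\qquad \bar y_k=\bar Cx_k+\bar v_k,\qquad \tilde y_k=\tilde Cx_k+\tilde v_k ,$$
with $x_k\in\mathbb R^n$. The three noises are mutually independent, zero-mean, white and Gaussian. The covariance of $w_k$ is $Q=B_0B_0^T$, where $B_0$ has full column rank. The sensor noise covariances are positive definite, and we rescale the outputs so that they are identity matrices. Put
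$$C=[\bar C^T\ \ \tilde C^T]^T,\qquad G_0=\bar C^T\bar C,\qquad G_1=\tilde C^T\tilde C,\qquad G=G_0+G_1 .$$

**Assumption 1.** $(A,B_0)$ is controllable.

**Assumption 2.** $(A,\bar C)$ is detectable.

**Assumption 3.** $\tilde C\ne0$.

The steady-state prior error covariances are the stabilizing solutions of
$$\bar P=A(I+\bar PG_0)^{-1}\bar PA^T+Q,\qquad P=A(I+PG)^{-1}PA^T+Q. \tag{1}$$
They exist and are positive definite [14]. Define
$$\bar\Omega=I+\bar C\bar P\bar C^T,\qquad \bar K=A\bar P\bar C^T\bar\Omega^{-1},\qquad F=A-\bar K\bar C=A(I+\bar PG_0)^{-1},$$
$$\Omega=I+CPC^T,\qquad K=APC^T\Omega^{-1},\qquad H=A-KC=A(I+PG)^{-1}.$$
The matrices $F$ and $H$ are Schur stable. By the implicit function theorem, $\bar P$ and $P$ therefore depend continuously on the model. Since $P$, $H$ and $\det\Omega$ depend on $\tilde C$ only through $G_1$, we may take $\tilde C$ to have full row rank.

Let $\lambda_1,\dots,\lambda_n$ and $\mu_1,\dots,\mu_n$ be the eigenvalues of $F$ and $H$, called the *poles* of the two filters. Let $\kappa=\det\Omega/\det\bar\Omega$. We call $(\lambda,\mu,\kappa)$ the *spectral data*. Since $\det\bar\Omega\,\det F=\det A=\det\Omega\,\det H$,
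$$\kappa\prod_j\mu_j=\prod_i\lambda_i. \tag{2}$$

When $A$ is invertible, the symplectic matrices of [1] are
$$S=\begin{bmatrix}A^T+GA^{-1}Q&-GA^{-1}\\-A^{-1}Q&A^{-1}\end{bmatrix}$$
and the matrix $\bar S$ with $G_0$ in place of $G$. Each has $n$ eigenvalues in $\mathbb D$, and by [1],
$$\bar S\begin{bmatrix}I\\\bar P\end{bmatrix}=\begin{bmatrix}I\\\bar P\end{bmatrix}F^T,\qquad S\begin{bmatrix}I\\P\end{bmatrix}=\begin{bmatrix}I\\P\end{bmatrix}H^T. \tag{3}$$
Thus $\lambda$ and $\mu$ are the stable eigenvalues of $\bar S$ and $S$, and they determine $\kappa$ through (2).

### 2.2 Problem Statement

Let $\Delta=\bar P-P$, and let $\rho_1\le\dots\le\rho_n$ be the eigenvalues of $\bar P^{-1}\Delta$. The *margin* $\rho_1$ is the largest $\rho$ such that $P\le(1-\rho)\bar P$. Theorem 2 of [1] decides whether $\rho_1>0$.

**Problem 1.** Bound $\Delta$ from both sides without solving the second equation in (1).

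**Problem 2.** Find the infimum of $\rho_1$ over all models with given spectral data.

### 2.3 Preliminaries

The four lemmas of this subsection are standard.

**Lemma 1** (Fejér–Riesz). *Let $\phi\not\equiv0$ be a real Laurent polynomial with exponents in $[-d,d]$ that is nonnegative on $\mathbb T$. There is a unique real polynomial $f$ with no zero in $\mathbb D$ such that $f(0)>0$ and $|f|^2=\phi$ on $\mathbb T$. Its degree is at most $d$.*

We call $f$ the *outer factor* of $\phi$. For fixed $d$ it depends continuously on $\phi$. Indeed, its coefficients are bounded by Parseval's identity, and Hurwitz's theorem and uniqueness identify every limit point.

Define
$$\bar p(z)=\sqrt{\det\bar\Omega}\,\det(I-zF),\qquad p(z)=\sqrt{\det\Omega}\,\det(I-zH).$$

**Lemma 2.** *Let $T=(I-zA)^{-1}B_0$. At every point of $\mathbb T$ where $I-zA$ is invertible,*
$$|p|^2=|\det(I-zA)|^2\det(I+T^*GT)=\det\begin{bmatrix}I-zA&Q\\-G&I-z^{-1}A^T\end{bmatrix}. \tag{4}$$
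*The same holds for $\bar p$ and $G_0$.*

**Proof.** The return-difference identity [14] reads $I+CTT^*C^T=\Psi\Omega\Psi^*$, where $\Psi=I+zC(I-zA)^{-1}K$. Take determinants and use $\det\Psi=\det(I-zH)/\det(I-zA)$. The second equality is the Schur complement formula. $\square$

Assumptions 1 and 3 give $\tilde CT\not\equiv0$. Hence (4) implies
$$\kappa\prod_j|1-\mu_jz|^2-\prod_i|1-\lambda_iz|^2\ \text{ is nonnegative and not identically zero on }\mathbb T. \tag{5}$$

**Definition 1.** Let $q$ be the outer factor of $|p|^2-|\bar p|^2$. The *improvement function* is $\sigma=q^\sharp/p$.

A common positive factor in $p$ and $\bar p$ cancels, so $\sigma$ depends only on the spectral data. By (2), $\deg q\le n-1$. The function $\sigma$ is stable and its zeros lie in the closed disc. It is a maximum-phase spectral factor:
$$|\sigma|^2=1-\varphi\ \text{ on }\mathbb T,\qquad\text{where }\varphi=|\bar p/p|^2\in(0,1].$$

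We have $pp^\sharp=\bar p\bar p^\sharp+qq^\sharp$. The Cayley–Hamilton theorem gives $\bar p^\sharp(F)=0$ and $p^\sharp(H)=0$. Since $p$ and $q$ have no zero in $\mathbb D$,
$$\sigma(F)=q(F)^{-1}p^\sharp(F). \tag{6}$$

The *companion matrix* of $a(z)=1+a_1z+\dots+a_nz^n$ has first row $-[a_1\ \cdots\ a_n]$, ones on the subdiagonal and zeros elsewhere. Denoting it by $A_a$, we have
$$\det(I-zA_a)=a(z),\qquad (I-zA_a)^{-1}e_1=[1\ \ z\ \cdots\ z^{n-1}]^T/a(z). \tag{7}$$

**Definition 2.** Let $F_c$ be the companion matrix of $\prod_i(1-\lambda_iz)$, and let $\Sigma>0$ solve $\Sigma=F_c\Sigma F_c^T+e_1e_1^T$. The numbers $\theta_1\le\dots\le\theta_n$ are the eigenvalues of $\Sigma^{-1}\sigma(F_c)\Sigma\,\sigma(F_c)^T$.

These numbers also depend only on the spectral data.

**Lemma 3.**

*(1) Let $X=(I-zF_1)^{-1}B_1$ with $F_1$ Schur stable. If $Y$ and the scalar function $f$ are stable, then $\langle X,fY\rangle=f(F_1)\langle X,Y\rangle$.*

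*(2) Let $X,Y$ be real rational functions without poles on $\mathbb T$. If $\langle X,Y\rangle=\Xi$ is symmetric and $\langle Y,Y\rangle\le c\,\Xi$ with $c>0$, then $\langle X,X\rangle\ge\Xi/c$.*

**Proof.** For (1), compare Taylor coefficients when $f=z^k$, and sum over $k$. For (2), expand $\langle X-Y/c,\,X-Y/c\rangle\ge0$. $\square$

**Lemma 4.** *Let $F_1$ be Schur stable and $\Xi$ symmetric, and suppose that*
$$\mathcal S\begin{bmatrix}\Xi&0\\0&I\end{bmatrix}\mathcal S^T=\begin{bmatrix}\Xi&0\\0&I\end{bmatrix},\qquad \mathcal S=\begin{bmatrix}F_1&B_1\\C_1&D_1\end{bmatrix}. \tag{8}$$
*Put $E_1=(I-zF_1)^{-1}B_1$, $U_1=D_1+zC_1E_1$ and $g_1=zC_1(I-zF_1)^{-1}$. Then:*

*(1) $\langle E_1,E_1\rangle=\Xi$, $U_1U_1^*=I$ and $E_1U_1^*=\Xi g_1^*$.*

*(2) $\langle E_1,hU_1\rangle=0$ for every stable $h$.*

*(3) If $\Xi>0$, then $\Xi^{-1}-F_1^T\Xi^{-1}F_1-C_1^TC_1$ is positive semidefinite. Its rank is at most the number of columns of $D_1$ minus the number of rows.*

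**Proof.** The upper left block of (8) is a Lyapunov equation, which gives $\langle E_1,E_1\rangle=\Xi$. Next,
$$[\,g_1\ \ I\,]\,\mathcal S=[\,z^{-1}g_1\ \ U_1\,],\qquad [\,(I-zF_1)^{-1}\ \ 0\,]\,\mathcal S=[\,(I-zF_1)^{-1}F_1\ \ E_1\,].$$
Multiplying (8) by these rows and their adjoints gives
$$g_1\Xi g_1^*+U_1U_1^*=g_1\Xi g_1^*+I,\qquad z(I-zF_1)^{-1}F_1\Xi g_1^*+E_1U_1^*=(I-zF_1)^{-1}\Xi g_1^*.$$
This proves (1). Statement (2) follows because $hg_1$ is stable and vanishes at $0$.

For (3), the matrix $\mathcal M=\operatorname{diag}\{\Xi^{-1/2},I\}\,\mathcal S\operatorname{diag}\{\Xi^{1/2},I\}$ has orthonormal rows. So $I-\mathcal M^T\mathcal M$ is an orthogonal projection whose rank is the stated difference. Its upper left block is congruent to the matrix in (3). $\square$

## 3 The Guaranteed Effects of Redundant Sensors

We first express both filters in terms of one white noise, with blocks corresponding to $w$, $\bar v$ and $\tilde v$. Set
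$$B=[B_0\ \ 0\ \ 0],\qquad \bar D=[0\ \ I\ \ 0],\qquad \tilde D=[0\ \ 0\ \ I],\qquad D=[\bar D^T\ \ \tilde D^T]^T .$$
Let $J=[I\ \ 0]$, so that $\bar C=JC$ and $\bar D=JD$. Put
$$L=K-\bar KJ,\qquad N=L\Omega^{1/2},\qquad \hat C=\bar\Omega^{-1/2}\bar C,\qquad W_0=\bar\Omega^{-1/2}J\Omega^{1/2}.$$
Note that $F=H+LC$. Define the stable functions
$$\begin{aligned}
\bar E&=(I-zF)^{-1}(B-\bar K\bar D),&\qquad \bar U&=\bar\Omega^{-1/2}(\bar D+z\bar C\bar E),\\
E&=(I-zH)^{-1}(B-KD),& U&=\Omega^{-1/2}(D+zCE),\\
\eta&=(I-zF)^{-1}N,& W&=W_0+z\hat C\eta .
\end{aligned}$$
The first two lines describe the errors and normalized innovations of the two filters. The third describes the difference of their estimates. The residual of the original filter on the redundant sensors is $\tilde V=\tilde D+z\tilde C\bar E$. The original filter does not involve $\tilde v$, so
$$\bar E\tilde D^T=0,\qquad \bar U\tilde D^T=0,\qquad \tilde V\tilde D^T=I. \tag{9}$$

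**Lemma 5.** *Lemma 4 applies to $(\bar E,\bar U)$, $(E,U)$ and $(\eta,W)$, with $\Xi=\bar P$, $P$ and $\Delta$, respectively. Moreover,*
$$\bar E=E+\eta U,\qquad \bar U=WU,\qquad \begin{bmatrix}\bar\Omega^{1/2}\bar U\\\tilde V\end{bmatrix}=\Lambda U, \tag{10}$$
*where $\Lambda$ and $\Lambda^{-1}$ are stable and $\det\Lambda=\sqrt{\det\bar\Omega}\;p/\bar p$.*

**Proof.** For $(E,U)$, condition (8) consists of
$$HPH^T+Q+KK^T=P,\qquad HPC^T=K,\qquad CPC^T+I=\Omega.$$
These follow from (1) and the definitions. The same argument applies to $(\bar E,\bar U)$.

The system matrices of these two pairs satisfy $\bar{\mathcal S}=\begin{bmatrix}I&N\\0&W_0\end{bmatrix}\mathcal S$. Therefore
$$\bar{\mathcal S}\begin{bmatrix}P&0\\0&I\end{bmatrix}\bar{\mathcal S}^T=\begin{bmatrix}P&0\\0&0\end{bmatrix}+\begin{bmatrix}N\\W_0\end{bmatrix}\begin{bmatrix}N\\W_0\end{bmatrix}^T .$$
Subtracting this from (8) for $(\bar E,\bar U)$ gives (8) for $(\eta,W)$ with $\Xi=\Delta$.

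Next, $(I-zF)(\bar E-E)=L(D+zCE)=NU$, which is the first identity in (10). It yields $D+zC\bar E=\Lambda U$ with
$$\Lambda=\big(I+zC(I-zF)^{-1}L\big)\Omega^{1/2}.$$
This is the third identity, and its first block row is the second. Finally, $F-LC=H$ gives $\det\Lambda=p/\det(I-zF)$, which has no zero in the closed disc. $\square$

In particular, there are stable functions $h_1,h_2$ such that
$$\eta U=h_1\bar U+h_2\tilde V,\qquad\text{and}\qquad \Delta=\langle\eta U,\eta U\rangle=\langle\bar E,\eta U\rangle. \tag{11}$$
The next theorem solves Problem 1.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $M$ solve $M=FMF^T+F\bar PG_1\bar PF^T$, and let $\beta=\max_{\mathbb T}\|\tilde C\bar E\|_2^2$. Then*
$$\frac{M}{1+\beta}\ \le\ \bar P-P\ \le\ M .$$
*Hence the range of $\bar P-P$ is the reachable subspace of $(F,F\bar P\tilde C^T)$, and $\bar P>P$ if and only if this pair is controllable.*

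**Proof.** Let $\gamma=(I-zF)^{-1}F\bar P\tilde C^T$, so that $M=\langle\gamma,\gamma\rangle$. By (9) and Lemma 3(1), $\langle\bar E,z^k\tilde V\rangle=F^{k+1}\bar P\tilde C^T$ for $k\ge0$. Thus
$$\langle\bar E,h\tilde V\rangle=\langle\gamma,h\rangle\quad\text{for every stable }h. \tag{12}$$

**Upper bound:** By (11), Lemma 4(2) and (12), $\Delta=\langle\gamma,h_2\rangle$. By (9), $h_2=\eta U\tilde D^T$, so $\langle h_2,h_2\rangle\le\Delta$. Lemma 3(2) gives $M\ge\Delta$.

**Lower bound:** By (10), $\gamma\tilde V$ is a stable left multiple of $U$, so $\langle E,\gamma\tilde V\rangle=0$. Hence $\langle\eta U,\gamma\tilde V\rangle=\langle\bar E,\gamma\tilde V\rangle=M$. On $\mathbb T$ we have $\tilde V\tilde V^*=I+\tilde C\bar E\bar E^*\tilde C^T\le(1+\beta)I$. So $\langle\gamma\tilde V,\gamma\tilde V\rangle\le(1+\beta)M$, and Lemma 3(2) gives the bound.

The last assertion holds because $M$ is the reachability Gramian of the pair. $\square$

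**Remark 1.** Theorem 1 contains Theorem 2 of [1]. Let $A$ be invertible. By (3), the stable eigenvectors of $\bar S$ have blocks $x$ and $\bar Px$, where $x$ is an eigenvector of $F^T$. Since $\bar P-Q=A\bar PF^T$,
$$(S-\bar S)\begin{bmatrix}x\\\bar Px\end{bmatrix}=-\begin{bmatrix}G_1\bar PF^Tx\\0\end{bmatrix}.$$
The eigenpair is therefore shared exactly when $\tilde C\bar PF^Tx=0$. This is the Hautus test for the pair in Theorem 1.

We turn to Problem 2. The following lemma controls the contribution of all redundant sensors at one frequency by the scalar $\varphi$. On $\mathbb T$, let $\Pi=U^*U$ and $\bar\Pi=\bar U^*\bar U$. Both are orthogonal projections.

**Lemma 6.** *On $\mathbb T$,* $\ \bar E(\Pi-\bar\Pi)\bar E^*\le(1-\varphi)\,\bar E(I-\bar\Pi)\bar E^*$.

**Proof.** Let $Z=\tilde V(I-\bar\Pi)$ and $Z_0=z\tilde C\bar E(I-\bar\Pi)$. By (9),
$$Z=\tilde D+Z_0,\qquad ZZ^*=I+Z_0Z_0^*,\qquad \bar EZ^*=\bar E(I-\bar\Pi)Z_0^*.$$
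By the third identity in (10), the rows of $\bar U$ and $Z$ together span the row space of $U$. Since $Z\bar U^*=0$, we get $\Pi-\bar\Pi=Z^*(ZZ^*)^{-1}Z$. Hence
$$\bar E(\Pi-\bar\Pi)\bar E^*=\bar E(I-\bar\Pi)\big[Z_0^*(I+Z_0Z_0^*)^{-1}Z_0\big](I-\bar\Pi)\bar E^*. \tag{13}$$
Taking Gram determinants in the same identity gives $\det\bar\Omega\,\det(ZZ^*)=|\det\Lambda|^2$, that is,
$$\det(I+Z_0Z_0^*)=1/\varphi.$$
Every singular value $s$ of $Z_0$ therefore satisfies $1+s^2\le1/\varphi$, or equivalently $s^2/(1+s^2)\le1-\varphi$. So the bracket in (13) is at most $(1-\varphi)I$. $\square$

Let $O\ge0$ be the solution of $O=F^TOF+\hat C^T\hat C$.

**Theorem 2.** *If Assumptions 1–3 hold, then*
$$\bar P-P\ \ge\ \sigma(F)\,\bar P\,\sigma(F)^T. \tag{14}$$
*If moreover $\Delta=\bar P-P>0$, then*
$$\bar P^{-1}-O\ \ge\ \sigma(F)^T(\Delta^{-1}-O)\,\sigma(F). \tag{15}$$

**Proof.** We construct a stable function $r$ with $\langle r,r\rangle\le\bar P$ and $\langle\eta,r\rangle=\sigma(F)\bar P$. Define
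$$r=\frac1q\,\bar E\Big(p^\sharp U^*-\frac{\bar p}{p}\,\bar p^\sharp\,\bar U^*W\Big). \tag{16}$$

**Step 1: Size of $r$.** We work on $\mathbb T$, away from the zeros of $q$. There $\bar p\bar p^\sharp/p=\varphi p^\sharp$ and $\bar U^*=U^*W^*$, so
$$r=\frac{p^\sharp}{q}\,\bar EU^*(I-\varphi W^*W).$$
Since $WW^*=I$, the matrix $\Gamma=I-W^*W$ is an orthogonal projection. Using $1-\varphi=qq^\sharp/(pp^\sharp)$, we obtain
$$rW^*=\sigma\,\bar E\bar U^*,\qquad r\Gamma=\frac{p^\sharp}{q}\,\bar EU^*\Gamma. \tag{17}$$
Now $U^*\Gamma U=\Pi-\bar\Pi$ and $|p^\sharp/q|^2=(1-\varphi)^{-1}$. Lemma 6 therefore gives
$$r\Gamma r^*\le\bar E(I-\bar\Pi)\bar E^*. \tag{18}$$
Also $rW^*Wr^*\le\bar E\bar\Pi\bar E^*$, because $|\sigma|\le1$. Adding the two inequalities yields $rr^*\le\bar E\bar E^*$. Thus $r$ has no pole on $\mathbb T$, and $\langle r,r\rangle\le\bar P$.

**Step 2: Stability of $r$.** We have
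$$U^*(z)=\big(D+C(zI-H)^{-1}(B-KD)\big)^T\Omega^{-1/2},$$
and $p^\sharp$ is a constant multiple of $\det(zI-H)$. So $p^\sharp U^*$ is a polynomial matrix, and likewise $\bar p^\sharp\bar U^*$. Since $p$ and $q$ have no zero in $\mathbb D$, (16) has no pole there. Together with Step 1, this shows that $r$ is stable.

**Step 3: Correlation with $\eta$.** By (16), $qr=p^\sharp\bar EU^*-hW$, where $h=(\bar p/p)\bar E\,\bar p^\sharp\bar U^*$ is stable. Lemma 4(2) gives $\langle\eta,hW\rangle=0$. By Lemma 3(1) and (10),
$$\begin{aligned}
q(F)\langle\eta,r\rangle=\langle\eta,qr\rangle&=\langle\eta U,p^\sharp\bar E\rangle\\
&=\langle\bar E,p^\sharp\bar E\rangle-\langle E,p^\sharp\bar E\rangle\\
&=p^\sharp(F)\bar P-p^\sharp(H)\langle E,\bar E\rangle .
\end{aligned}$$
The last term vanishes because $p^\sharp(H)=0$. By (6),
$$\langle\eta,r\rangle=\sigma(F)\bar P. \tag{19}$$
Lemma 3(2), with $X=\eta$, $Y=\sigma(F)r$ and $c=1$, now proves (14).

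**Step 4: Proof of (15).** Let $g=z\hat C(I-zF)^{-1}$. Lemma 4(1) and (17) give
$$\eta W^*=\Delta g^*,\qquad \bar E\bar U^*=\bar Pg^*,\qquad rW^*=\sigma\bar Pg^*.$$
Expansion in powers of $z$ shows that $\int z^{-k}g^*g=OF^k$ for $k\ge0$. Hence
$$\langle\eta W^*,\eta W^*\rangle=\Delta O\Delta,\qquad \langle\eta W^*,rW^*\rangle=\Delta O\sigma(F)\bar P,\qquad \int\bar E\bar\Pi\bar E^*=\bar PO\bar P.$$
Combining these with (18) and (19), we get
$$\langle\eta\Gamma,\eta\Gamma\rangle=\Delta-\Delta O\Delta,\qquad \langle\eta\Gamma,r\Gamma\rangle=(I-\Delta O)\sigma(F)\bar P,\qquad \langle r\Gamma,r\Gamma\rangle\le\bar P-\bar PO\bar P.$$
Take $X=\bar P^{-1}r\Gamma$ and $Y=\sigma(F)^T\Delta^{-1}\eta\Gamma$. Both $\langle X,Y\rangle$ and $\langle Y,Y\rangle$ equal the right side of (15), while $\langle X,X\rangle\le\bar P^{-1}-O$. Lemma 3(2) completes the proof. $\square$

**Remark 2.** By (4), $\sigma$ is obtained from the model by scalar polynomial factorizations, so $P$ need not be computed. For invertible $A$, the characteristic polynomials of $\bar S$ and $S$ are $\bar p\bar p^\sharp$ and $pp^\sharp$ divided by $(-1)^n\det A$. Hence
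$$|\sigma(z)|^2=1-\frac{\det(zI-\bar S)}{\det(zI-S)},\qquad z\in\mathbb T .$$

The next theorem removes the remaining dependence on the eigenvectors of $F$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\nu=\min\{\operatorname{rank}Q,\operatorname{rank}\tilde C\}$.*

*(1) The determinant of the reduction satisfies*
$$\frac{\det(\bar P-P)}{\det\bar P}\ \ge\ \prod_i\theta_i=\prod_i|\sigma(\lambda_i)|^2\ \ge\ \prod_{i,j}\left|\frac{\lambda_i-\mu_j}{1-\lambda_i\mu_j^*}\right|^2 .$$
*Moreover, $\theta_1>0$ if and only if the two filters have no common pole.*

*(2) $\rho_i\ge\theta_{\lceil i/\nu\rceil}$ for $i=1,\dots,n$. In particular, if $\nu=1$, then $\rho_i\ge\theta_i$ for every $i$.*

*(3) For every $\nu$,*
$$P\le(1-\theta_1)\bar P,\qquad \operatorname{tr}(P)\le(1-\theta_1)\operatorname{tr}(\bar P).$$

**Proof.** 1): Taking determinants in (14) and in Definition 2 gives the first inequality and the equality. By (6), $\sigma(\lambda_i)=p^\sharp(\lambda_i)/q(\lambda_i)$, which vanishes exactly when $\lambda_i$ is one of the $\mu_j$. The maximum principle gives $|q|\le|p|$ in $\mathbb D$, so
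$$|\sigma(\lambda_i)|\ge\left|\frac{p^\sharp(\lambda_i)}{p(\lambda_i)}\right|=\prod_j\left|\frac{\lambda_i-\mu_j}{1-\lambda_i\mu_j^*}\right|.$$
Here we used that the list $\mu$ is closed under conjugation.

2): **A model for the $\theta_i$.** Let $\mathcal K$ be the space of real polynomials of degree less than $n$ divided by $\det(I-zF)$, with norm $\|f\|^2=\langle f,f\rangle$. Let $(\mathcal Bf)(z)=(f(z)-f(0))/z$ be the backward shift, and let $\ell=(I-zF_c)^{-1}e_1$. By (7), $u\mapsto u^T\ell$ is a bijection from $\mathbb R^n$ to $\mathcal K$. It satisfies
$$\|u^T\ell\|^2=u^T\Sigma u,\qquad \mathcal B(u^T\ell)=u^TF_c\ell.$$
So the $\theta_i$ are the squared singular values of $\sigma(\mathcal B)$ on $\mathcal K$. The function $\sigma(\mathcal B)f$ is obtained by discarding the negative powers of $z$ in $\sigma^*f$. Therefore $0\le\theta_i\le1$.

**Disjoint poles.** Suppose first that the filters share no pole. Then $\sigma(F)$ is invertible, and $\Delta>0$ by (14). Put $X_0=\bar P^{-1}-O$ and $X_1=\Delta^{-1}-O$.

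Apply Lemma 4(3) to $(\eta,W)$, and to $(\bar E,\bar U)$ after deleting the zero columns belonging to $\tilde v$. It shows that $X_1-F^TX_1F$ and $X_0-F^TX_0F$ are positive semidefinite, with ranks at most $\operatorname{rank}\tilde C$ and $\operatorname{rank}Q$, respectively. So for some $X\in\{X_0,X_1\}$,
$$X-F^TXF=c^Tc\quad\text{with }c\in\mathbb R^{\nu\times n}.$$
The linear map $\iota x=c(I-zF)^{-1}x$ takes values in $\mathcal K^\nu$. It satisfies $\|\iota x\|^2=x^TXx$ and $\iota F=\mathcal B\iota$, with $\mathcal B$ acting on each component.

Let $j=\lceil i/\nu\rceil$. The inequality $\|\sigma(\mathcal B)f\|^2\ge\theta_j\|f\|^2$ holds on a subspace of $\mathcal K^\nu$ of codimension $\nu(j-1)\le i-1$. Its preimage $\mathcal V$ under $\iota$ has codimension at most $i-1$, and
$$x^T\sigma(F)^TX\sigma(F)x\ge\theta_j\,x^TXx,\qquad x\in\mathcal V. \tag{20}$$

If $X=X_1$, then (15) and (20) give $y^TX_0y\ge\theta_jy^TX_1y$ for $y\in\mathcal V$. If $X=X_0$, then for $y=\sigma(F)x$ with $x\in\mathcal V$ they give
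$$y^TX_0y\ge\theta_jx^TX_0x\ge\theta_jy^TX_1y.$$
In either case, adding $y^TOy\ge\theta_jy^TOy$ shows that $y^T\bar P^{-1}y\ge\theta_jy^T\Delta^{-1}y$ on a subspace of codimension at most $i-1$. The Courant–Fischer theorem yields $\rho_i\ge\theta_j$.

**General case.** Fix the sizes of $A,B_0,\bar C,\tilde C$. The assumptions and the full-rank conditions are open, and $\rho_i$ and $\theta_j$ depend continuously on the model. It therefore suffices to show that models with disjoint poles are dense.

By (4), the coefficients of $pp^\sharp$ and $\bar p\bar p^\sharp$ are polynomials in the entries of the four matrices. So is their resultant, taken in degree $2n$, and it vanishes whenever there is a common pole. Evaluate it at a stable invertible companion matrix $A$, with $B_0=[e_1\ \ 0]$, $\bar C=0$ and $\tilde C=[e_1\ \ 0]^T$. By (4) and (7), $pp^\sharp-\bar p\bar p^\sharp=z^n$. Both polynomials have leading and constant coefficients $(-1)^n\det A\ne0$, so the resultant is nonzero at this point. Hence it is nonzero on a dense set.

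3): This is the case $i=1$ of 2). $\square$

**Remark 3.** If the $\lambda_i$ are distinct, the functions $1/(1-\lambda_iz)$ form an eigenbasis of $\mathcal B$ over $\mathbb C$. Then $\theta_1$ is the largest $\theta$ for which the Pick matrix
$$\left[\frac{\sigma(\lambda_i)\sigma(\lambda_j)^*-\theta}{1-\lambda_i\lambda_j^*}\right]_{i,j=1}^n$$
is positive semidefinite.

## 4 The Worst-Case Design of the Redundant Sensors

We now construct networks that improve no more than Theorem 3 guarantees. Call a triple $(\lambda,\mu,\kappa)$ *admissible* if $\lambda$ and $\mu$ are lists of $n$ points of $\mathbb D$, each closed under conjugation, $\kappa>0$, and (2) and (5) hold. By Section 2, the spectral data of every model satisfying Assumptions 1–3 are admissible.

**Theorem 4.** *Let $(\lambda,\mu,\kappa)$ be admissible. There is a continuous family of models, indexed by small $\epsilon\ge0$, that satisfy Assumptions 1–3 and have exactly these spectral data. Each has one scalar redundant sensor, and the following hold.*

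*(1) For $\epsilon=0$, where $\bar C=0$, equality holds in (14) and $\rho_i=\theta_i$ for all $i$.*

*(2) For $\epsilon>0$, the pair $(A,\bar C)$ is observable, and $A$ is invertible if all $\lambda_i\ne0$. As $\epsilon\to0$, $\rho_i\to\theta_i$ for all $i$.*

*Consequently, over all models satisfying Assumptions 1–3 with these data,*
$$\inf\rho_1=\inf\frac{\operatorname{tr}(\bar P)-\operatorname{tr}(P)}{\operatorname{tr}(\bar P)}=\theta_1,\qquad \inf\frac{\det(\bar P-P)}{\det\bar P}=\prod_i|\sigma(\lambda_i)|^2 .$$
*Over those with $\nu=1$, $\inf\rho_i=\theta_i$ for every $i$. None of these infima changes if $(A,\bar C)$ is required to be observable.*

**Proof.** **Construction.** Take $\bar p=\prod_i(1-\lambda_iz)$ and $p=\sqrt\kappa\prod_j(1-\mu_jz)$. By (2), (5) and Lemma 1, $|p|^2-|\bar p|^2$ has an outer factor $q=q_0+\dots+q_{n-1}z^{n-1}$.

For $0\le\epsilon<\min_{\mathbb T}|\bar p|$, let $a_\epsilon$ be the outer factor of $|\bar p|^2-\epsilon^2$. Let $A$ be the companion matrix of $a_\epsilon/a_\epsilon(0)$, and put
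$$B_0=e_1/a_\epsilon(0),\qquad \bar C=\epsilon e_n^T,\qquad \tilde C=[q_{n-1}\ \cdots\ q_1\ \ q_0].$$
This family is continuous. The matrix $A$ is Schur stable and $(A,B_0)$ is controllable, so Assumptions 1–3 hold. By (7),
$$\bar CT=\epsilon z^{n-1}/a_\epsilon,\qquad z\tilde CT=q^\sharp/a_\epsilon.$$
For $G_0$ and $G$, the middle expression in (4) therefore equals
$$\frac{|a_\epsilon|^2+\epsilon^2}{a_\epsilon(0)^2}=\frac{|\bar p|^2}{a_\epsilon(0)^2}\qquad\text{and}\qquad\frac{|a_\epsilon|^2+\epsilon^2+|q|^2}{a_\epsilon(0)^2}=\frac{|p|^2}{a_\epsilon(0)^2},$$
respectively. By uniqueness of outer factors, the model has spectral data $(\lambda,\mu,\kappa)$.

1): For $\epsilon=0$ we have $A=F=F_c$ and $\bar P=\Sigma$. With $\ell=(I-zF_c)^{-1}e_1$,
$$\bar E=[\ell\ \ 0\ \ 0],\qquad \bar U=[0\ \ 1\ \ 0],\qquad \tilde V=[q^\sharp/\bar p\ \ 0\ \ 1].$$
In terms of the stable function $h=h_2p/\bar p$, (11) becomes
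$$\eta U=h_1[0\ \ 1\ \ 0]+h\,[\sigma\ \ 0\ \ \bar p/p].$$
The two rows are orthonormal on $\mathbb T$, so $\langle h,h\rangle\le\Delta$. By (11) and Lemma 3(1),
$$\Delta=\langle\ell,\sigma h\rangle=\langle\sigma(F)\ell,h\rangle.$$
Lemma 3(2) gives $\sigma(F)\bar P\sigma(F)^T\ge\Delta$. So (14) is an equality, and $\rho_i=\theta_i$ by Definition 2.

2): Since $e_n^TA^k=e_{n-k}^T$ for $k<n$, the pair $(A,\bar C)$ is observable when $\epsilon>0$. The claim on invertibility follows from $\det A=\det\bar\Omega\,\prod_i\lambda_i$. The limits follow from continuity.

**The infima.** Theorem 3 gives all the lower bounds. Statements 1) and 2) give the matching upper bounds, except for the trace. For the trace, take a model from 2) and a vector $u\ne0$ with $u^T\Delta u=\rho_1u^T\bar Pu$. Change the state coordinates by $(uu^T+\delta I)^{1/2}$, where $\delta>0$. This preserves the spectral data, the assumptions and observability. The relative reduction of the trace becomes
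$$\frac{u^T\Delta u+\delta\operatorname{tr}(\Delta)}{u^T\bar Pu+\delta\operatorname{tr}(\bar P)},$$
which tends to $\rho_1$ as $\delta\to0$. Now let $\epsilon\to0$. $\square$

**Remark 4.** Theorems 3 and 4 solve Problem 2. Under the assumptions of [1], no function of the eigenvalues of $\bar S$ and $S$ can guarantee a larger margin, or a larger relative MSE reduction, than $\theta_1$. If the two matrices share an eigenvalue, then $\theta_1=0$, and information beyond the eigenvalues is needed. Theorem 1 supplies it.

## 5 Examples

### 5.1 A margin independent of the dimension

Let $0<b<a<1$. Suppose the redundant sensors move the poles from the $n$th roots of $a$ to the $n$th roots of $b$. Then $\kappa=a/b$, and the expression in (5) is the constant $(a-b)(1-ab)/b$. Therefore
$$\sigma(z)=\sqrt{\frac{(a-b)(1-ab)}{a}}\;\frac{z^n}{1-bz^n}.$$
Since $F^n=aI$, Theorem 2 gives the sharp bound
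$$P\le\frac{1-a^2}{1-ab}\,\bar P$$
for every such model, whatever its dimension and number of sensors.

For $n=1$ this can be checked directly. Equation (1) gives $P/\bar P=(1-Aa)/(1-Ab)$. This ratio decreases in $A$, and $A=a(1+\bar PG_0)\ge a$.

### 5.2 The role of the rank

Let $A=I_2/2$, $Q=I_2$, $\bar C=0$ and $\tilde C=\sqrt{7/8}\,I_2$, so that $\nu=2$. Then $\bar P=\frac43I_2$ and $P=\frac87I_2$, which gives $\rho_1=\rho_2=1/7$. The double pole moves from $1/2$ to $1/4$, and
$$\sigma(z)=\sqrt{\frac7{32\zeta}}\;\frac{z(z-\zeta)}{(1-z/4)^2},\qquad \zeta=\frac{27-\sqrt{473}}{16}.$$
In a suitable orthonormal basis of $\mathcal K$,
$$\mathcal B=\begin{bmatrix}1/2&3/4\\0&1/2\end{bmatrix},\qquad \sigma(\mathcal B)\approx\begin{bmatrix}0.0916&0.5765\\0&0.0916\end{bmatrix}.$$
Hence $\theta_1\approx2.0\times10^{-4}$ and $\theta_2\approx0.349$.

Since $\rho_2<\theta_2$, the inequalities $\rho_i\ge\theta_i$ do not extend to $\nu=2$. The example also shows that a particular network can far exceed the guarantee. Its margin is $1/7$, while Theorem 4 gives another network with the same poles and margin about $2\times10^{-4}$.

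## 6 Conclusion

This paper has given a quantitative form of the strict-improvement criterion of [1]. Under Assumptions 1–3, the covariance reduction is at least $\sigma(F)\bar P\sigma(F)^T$. The resulting bounds on the margin, the MSE and the determinant are optimal for all admissible spectral data. When the added output matrix or the process noise has rank one, the bounds on all relative eigenvalues are optimal too. For $\nu\ge2$ and $i\ge2$, the bound on $\rho_i$ is not claimed to be sharp, and finding the optimal one is left open.
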